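\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newenvironment{pfof}[1]{\par\smallskip\noindent{\bf #1}\ }{\hfill$\square$\par\smallskip}
\newcommand{\T}{\intercal}

\begin{document}
\begin{frontmatter}

\title{On the Real Structured Controllability Radius: A Short Proof of NP-Hardness and the Exact Complexity of Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the real structured controllability radius (RSCR) of a linear system whose matrices depend affinely on parameters. A theorem of Zhang, Xia and Zhan states that computing the RSCR is NP-hard, and that its feasibility problem (is the system uncontrollable for some parameter value?) is NP-complete. We first prove both hardness assertions with a zero state matrix and a single row comparison in the input matrix. The same comparison then shows that feasibility is equivalent to solving a system of real quadratic equations. Feasibility is therefore NP-complete in the real-number model of computation. In the bit model it is complete for the existential theory of the reals, $\exists\mathbb R$. Membership in NP in the bit model, which we do not claim, thus holds if and only if ${\rm NP}=\exists\mathbb R$. NP-hardness of the affinely structured stabilizability and stability radii, in any norm, follows in a few lines.
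\end{abstract}

\end{frontmatter}

\section{Introduction}

A controllable system
\begin{equation}\label{system}
\dot x(t)=Ax(t)+Bu(t),
\end{equation}
with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, can lose controllability when its parameters drift. The controllability radius is the size of the smallest perturbation that causes this loss \cite{paige,eising}. When the perturbation must be an affine function of real parameters, one obtains the real structured controllability radius (RSCR). Such a perturbation need not exist, and deciding whether it does is the feasibility problem.

Zhang, Xia and Zhan \cite[Theorem 1]{zxz} state that determining the RSCR is NP-hard and that its feasibility problem is NP-complete. They encode a subset sum instance in the rank of a nilpotent state matrix, and pair that matrix with a Vandermonde input matrix. Their proof uses the Popov--Belevitch--Hautus (PBH) test, a rank count for the state matrix, the nonvanishing of Vandermonde minors, and the extraction of a block triangular submatrix.

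Rank loss of parameterized matrices had been studied before. Buss, Frandsen and Shallit \cite{bfs} reduce the solvability of polynomial equations to the singularity of a matrix with variable entries. With $A=0$, their work gives another route to the hardness of feasibility, including hardness for the existential theory of the reals. That route passes through Valiant's simulation of formulas by determinants \cite{valiant}. For parameters confined to a box, Nemirovskii \cite{nemirovskii} derives hardness from the partition problem. For parameters confined to a simplex, Gurvits and Olshevsky \cite{go} express one quadratic form as a Schur complement and reduce from the clique problem; see also \cite{vj}. In a homogeneous setting, Majumdar \cite[Theorem 3.3]{majumdar} turns quadratic equations into bilinear ones by forcing two vectors to be proportional.

The proof given here borrows the Schur complement device of \cite{go,vj}. What we add is that an input matrix may be rectangular, so it can carry one quadratic equation in each of many columns. The matrix itself can then force the parameters to be $\pm1$, and no box or simplex is needed. The NP-hardness proof becomes one comparison of rows, which gives both directions of the reduction at once. It uses none of the four ingredients of \cite{zxz} listed above, and no determinant.

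The word ``NP-complete'' needs care. Membership in NP is argued in \cite{zxz} by testing controllability at a given real parameter vector. This is valid for machines that compute exactly with real numbers, and we prove NP-completeness in that model. It does not supply a certificate of polynomial bit length. We show that membership in NP in the bit model is equivalent to ${\rm NP}=\exists\mathbb R$, which is open and widely believed to be false \cite{compendium}. That reading of the theorem is thus established neither in \cite{zxz} nor here.

Section \ref{sec-problem} fixes the definitions. Section \ref{sec-complexity} proves the theorem and its consequences for stabilizability and stability. Section \ref{sec-examples} gives two examples, and Section \ref{sec-conclusions} concludes.

\section{Problem formulations}\label{sec-problem}

\subsection{Notations}

We write $I_p$ for the identity matrix of order $p$, $\mathbf 1$ for a column of ones, and ${\rm diag}(\theta)$ for the diagonal matrix with diagonal $\theta$. The transpose of $M$ is $M^\T$, and its conjugate transpose is $M^*$.

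\subsection{Problem formulations}

System (\ref{system}) is controllable exactly when its controllability matrix $[B,AB,\dots,A^{n-1}B]$ has rank $n$. By the PBH test, it is uncontrollable exactly when
\begin{equation}\label{pbh}
w^*[A-zI_n,\ B]=0,\qquad w^*w=1
\end{equation}
for some $z\in\mathbb C$ and $w\in\mathbb C^n$. It is unstabilizable exactly when (\ref{pbh}) has a solution with ${\rm Re}\,z\ge0$ \cite{kailath}. A square matrix is unstable if it has an eigenvalue with nonnegative real part, and stable otherwise.

As in \cite{zxz}, an instance consists of the coefficient matrices of
\begin{equation}\label{affine}
A(\theta)=A+\sum_{i=1}^p\theta_iA_i,\quad
B(\theta)=B+\sum_{i=1}^p\theta_iB_i,
\end{equation}
where $\theta\in\mathbb R^p$. The size of $\theta$ is $\|\mathbf\Gamma(\theta)\|$, where $\|\cdot\|$ is a matrix norm and $\mathbf\Gamma$ is an affine matrix-valued map that is nonzero for $\theta\ne0$. The RSCR is
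\[
r_{con}=\min\{\|\mathbf\Gamma(\theta)\|:(A(\theta),B(\theta))\text{ uncontrollable}\}.
\]
The real structured stabilizability radius (RSSZR) $r_{stz}$ is defined in the same way with ``unstabilizable''. The real structured stability radius (RSSR) $r_{stb}$ is defined with ``$A(\theta)$ unstable''. Each problem is \emph{feasible} if some $\theta\in\mathbb R^p$ has the required property. Otherwise the radius is $+\infty$.

\subsection{Models of computation}\label{sec-models}

In the \emph{bit model}, the data are rational numbers written in binary. The terms NP and NP-hard refer to this model unless we say otherwise. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP.

In the \emph{real-number model} of Blum, Shub and Smale \cite{bss}, data and certificates are real, and each arithmetic operation or comparison has unit cost. Its class NP is written ${\rm NP}_{\mathbb R}$.

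Deciding whether a polynomial of degree at most four has a real zero is ${\rm NP}_{\mathbb R}$-complete for real coefficients \cite{bss} and $\exists\mathbb R$-complete for rational coefficients \cite{ss}. Naming each product of two unknowns by a new unknown shows that the same holds for QUAD, the problem of deciding whether a system of equations of degree at most two has a real solution. These two standard facts are used only in parts (ii) and (iii) of Theorem \ref{main}.

\section{Complexity analysis}\label{sec-complexity}

\begin{theorem}\label{main}
Let $(A(\theta),B(\theta))$ be given as in (\ref{affine}).
\begin{itemize}
\item[(i)] Checking the feasibility of the RSCR problem is NP-hard, even when $(A(0),B(0))$ is controllable. So is determining $r_{con}$, for every choice of $\mathbf\Gamma$ and of the norm.
\item[(ii)] In the real-number model, checking feasibility is NP-complete, that is, ${\rm NP}_{\mathbb R}$-complete.
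\item[(iii)] In the bit model, checking feasibility is $\exists\mathbb R$-complete. It is NP-complete there if and only if ${\rm NP}=\exists\mathbb R$.
\end{itemize}
\end{theorem}

Part (i) is proved by reduction from the following NP-complete problem \cite{karp}.

\begin{definition}[Partition problem]
Given a vector $a$ of $p$ positive integers, decide whether $\theta^\T a=0$ for some $\theta\in\{-1,1\}^p$.
\end{definition}

\begin{pfof}{Proof of Theorem \ref{main}(i):}
Take $A(\theta)=0$ and $B(\theta)=M(\theta)$, where
\begin{equation}\label{M}
M(\theta)=\begin{bmatrix}
I_p&{\rm diag}(\theta)&a\\
\theta^\T&\mathbf 1^\T&0
\end{bmatrix}.
\end{equation}
As the state matrix is zero, the system is uncontrollable exactly when the $p+1$ rows of $M(\theta)$ are linearly dependent. The first block column shows that the top $p$ rows are independent, and that the only combination of them that can equal the last row is the one with coefficients $\theta_1,\dots,\theta_p$. This combination is $[\theta^\T,\theta_1^2,\dots,\theta_p^2,\theta^\T a]$. Hence the system is uncontrollable if and only if
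\begin{equation}\label{partition}
\theta_1^2=\dots=\theta_p^2=1,\qquad \theta^\T a=0,
\end{equation}
that is, if and only if $\theta$ solves the partition problem.

In particular, the system is controllable at $\theta=0$, and $r_{con}$ is finite exactly when a partition exists. Since $M(\theta)$ is affine in $\theta$ and can be written down in polynomial time, (i) follows.
\end{pfof}

Nothing in this argument depends on the particular equations (\ref{partition}), and this gives the remaining parts.

\begin{pfof}{Proof of Theorem \ref{main}(ii) and (iii):}
Write an instance of QUAD as $\theta^\T(Q_k\theta+q_k)=c_k$, $k=1,\dots,s$. Take $A(\theta)=0$ and
\begin{equation}\label{general}
B(\theta)=\begin{bmatrix}
I_p&Q_1\theta+q_1&\cdots&Q_s\theta+q_s\\
\theta^\T&c_1&\cdots&c_s
\end{bmatrix}.
\end{equation}
By the same comparison of rows, the system is uncontrollable exactly at the solutions $\theta$ of the instance.

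Conversely, for any family (\ref{affine}), condition (\ref{pbh}) is a system of equations of degree at most two in $\theta$ and the real and imaginary parts of $w$ and $z$. So feasibility and QUAD reduce to each other in polynomial time in both models. Both completeness statements now follow from Section \ref{sec-models}.

Finally, an $\exists\mathbb R$-complete problem lies in NP if and only if ${\rm NP}=\exists\mathbb R$. Together with (i), this proves the last assertion.
\end{pfof}

The matrix (\ref{M}) also yields Corollaries 1 and 2 of \cite{zxz}.

\begin{corollary}\label{cor-stz}
Checking the feasibility of the RSSZR problem for (\ref{affine}) is NP-hard, and so is determining $r_{stz}$. The RSCR and RSSZR feasibility problems remain NP-hard when $\theta$ ranges over $\mathbb C^p$.
\end{corollary}

\begin{pfof}{Proof:}
For a zero state matrix, (\ref{pbh}) forces $z=0$, so uncontrollability and unstabilizability coincide. The comparison of rows is valid over $\mathbb C$, and every complex solution of (\ref{partition}) lies in $\{-1,1\}^p$.
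\end{pfof}

\begin{remark}
The hard instances of \cite{zxz} have a nilpotent state matrix and an unperturbed input matrix. To obtain these features, put an integrator in front of each input:
\[
A(\theta)=\begin{bmatrix}0&M(\theta)\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\I_{2p+1}\end{bmatrix}.
\]
Then $A(\theta)^2=0$, and $[B,A(\theta)B]$ has full row rank exactly when $M(\theta)$ does. So Theorem \ref{main}(i) and Corollary \ref{cor-stz} hold under these restrictions too.
\end{remark}

\begin{remark}
Restricted to the instances (\ref{M}), feasibility is NP-complete in the bit model, since a sign vector is a certificate.
\end{remark}

\begin{remark}
The hardness of determining $r_{con}$ does not rely on infinite radii. Replace the corner entry $0$ in (\ref{M}) by a new parameter, and measure all $p+1$ parameters in the Euclidean norm. The problem is then always feasible, and $r_{con}^2=p+\min(\theta^\T a)^2$, with the minimum taken over $\theta\in\{-1,1\}^p$. This equals $p$ if a partition exists, and is at least $p+1$ otherwise.
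\end{remark}

We now turn to stability. The first assertion below recovers \cite[Theorem 2]{zxz}, which is proved there by counting cycle covers of a graph with $7p+9$ nodes. The second covers the feasibility of the RSSR and the Frobenius-norm RSSR, both left open in \cite{zxz}. The block matrix in the proof is that of Gurvits and Olshevsky \cite{go}, used here with a rectangular block.

\begin{corollary}\label{cor-stb}
Let $A(\theta)$ be given as in (\ref{affine}), with $A(0)$ stable. It is NP-hard to decide whether $A(\theta)$ has the eigenvalue $0$ for some $\theta\in\mathbb R^p$. It is also NP-hard to check the feasibility of the RSSR problem, and to determine $r_{stb}$ for every choice of $\mathbf\Gamma$ and of the norm.
\end{corollary}

\begin{pfof}{Proof:}
With $M=M(\theta)$ from (\ref{M}) and $\theta$ real, let
\[
A(\theta)=\begin{bmatrix}0&M\\-M^\T&-I_{2p+1}\end{bmatrix}.
\]
If $M^\T x=0$ with $x\ne0$, then the column vector $(x,0)$ lies in the kernel of $A(\theta)$. So $A(\theta)$ is singular, and hence unstable.

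Conversely, suppose $A(\theta)v=zv$ with $v=(x,y)\ne0$ and ${\rm Re}\,z\ge0$. Then
\[
0\le({\rm Re}\,z)\,v^*v={\rm Re}\,(v^*A(\theta)v)=-y^*y.
\]
Thus $y=0$ and $x\ne0$, and the second block row gives $M^\T x=0$.

Singularity and instability of $A(\theta)$ are therefore each equivalent to dependence of the rows of $M$, that is, to (\ref{partition}). Since $\theta=0$ violates (\ref{partition}), $A(0)$ is stable.
\end{pfof}

\section{Examples}\label{sec-examples}

\begin{example}
For $a=[1,2,3]^\T$, the input matrix (\ref{M}) is
\[
\begin{bmatrix}
1&0&0&\theta_1&0&0&1\\
0&1&0&0&\theta_2&0&2\\
0&0&1&0&0&\theta_3&3\\
\theta_1&\theta_2&\theta_3&1&1&1&0
\end{bmatrix}.
\]
It loses rank only at $\theta=\pm[1,1,-1]^\T$, which expresses $1+2=3$. At $\theta=[1,1,-1]^\T$, the last row is the first plus the second minus the third.
\end{example}

\begin{example}
The vector $\theta$ cannot in general serve as a certificate in the bit model. With $A(\theta)=0$ and
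\[
B(\theta)=\begin{bmatrix}1&\theta\\ \theta&2\end{bmatrix},
\]
controllability fails only at the irrational values $\theta=\pm\sqrt2$. Next, apply (\ref{general}) to the equations $\theta_1=2$ and $\theta_{i+1}=\theta_i^2$, $1\le i<p$. All data are integers of magnitude at most $2$. Yet the only uncontrollable system in the family has $\theta_p=2^{2^{p-1}}$, a number with exponentially many binary digits.
\end{example}

\section{Conclusions}\label{sec-conclusions}

Under a general affine parameterization, the NP-hardness of the RSCR and of its feasibility problem follows from one comparison of rows in the matrix (\ref{M}). The same matrix gives the NP-hardness of the RSSZR and the RSSR. Its general form (\ref{general}) shows that RSCR feasibility is NP-complete in the real-number model and $\exists\mathbb R$-complete in the bit model. In (\ref{M}) each parameter occurs in two entries, so these results do not address the narrower case in which all perturbed entries vary independently.

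\end{document}
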